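\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\SMSCP}{\textsc{SMSCP}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ci}{Ci}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\LARGE\bfseries A Sharp Cutoff Bound for State-Matched\\[2pt]
Conformal Prediction from Concentration\\[4pt] at a Single Scale\par}
\vspace{1em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
State-matched sequence conformal prediction (SMSCP) calibrates an interval
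on the $k$ past scores whose states lie nearest the current state. Han and
Lin bound its cutoff error by assuming that the empirical score
distribution is accurate simultaneously on all ellipsoids holding at least
$k$ states. We show that neither the simultaneity nor the small scale is
needed. Suppose the states in $\R^d$ are nondegenerate, the score quantile
is $\gamma$-H\"older, and each fixed ball holding about $K\ge k$ of the $n$
calibration states has relative root-mean-square error $\eta$. Then the
unchanged procedure has cutoff error of order at most
\[
(k/n)^{\gamma/d}+(K/k)^{(d+1+\gamma)/(2d)}\,\eta+1/k .
\]
After optimization over $k$, this matches a lower bound for all estimators.
In terms of the global deviation $\zeta_n$ through which Han and Lin verify
their assumption, the rate improves from $\zeta_n^{\gamma/(\gamma+d)}$ to
$\zeta_n^{2\gamma/(3\gamma+d+1)}$, which is minimax up to a logarithmic
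factor. For stationary sequences, a randomized matching rule attains the
same bounds with no nondegeneracy or recurrence condition. The proof views
the population nearest-neighbor radius as a spacelike surface for the wave
equation.
\end{abstract}

\section{Introduction}

Conformal prediction turns past errors into prediction intervals with
marginal coverage under exchangeability \citep{vovk2005}. Localized
versions give priority to errors observed near the current covariate
\citep{guan2023,hore2025}. For independent data, local calibration attains
the usual nonparametric rate \citep{conrad2026}, and the nearest-neighbor
empirical process is well understood \citep{portier2021}.

Guarantees for sequential data usually start from a particular model of
dependence. \citet{he2026} analyze kernel calibration under polynomial
$\beta$-mixing and bounded joint densities. \citet{zhai2026} bound marginal
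coverage error under functional dependence, and \citet{gao2026} control
nearest-neighbor radii at a fixed query under strong mixing.
\citet{bhattacharjee2025} allow adaptively chosen covariates but draw fresh
label noise at each step.

\citet{han2026} avoid choosing such a model. Their \textbf{State-Matched
Sequence Conformal Prediction} (SMSCP) applies the conformal order
statistic to $k$ Mahalanobis nearest neighbors. Their main theorem charges
all dependence to one quantity $\eta_{n,k}$, the largest error of a local
empirical distribution function over ellipsoids holding at least $k$
states. This generality has a cost. One poorly calibrated spot makes
$\eta_{n,k}$ large, even if the target seldom visits it. Moreover, their
sufficient condition converts a global deviation $\zeta_n$ into
$\eta_{n,k}$ of order $\zeta_n n/k$, as though the entire deviation could
sit in every small neighborhood at once.

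It cannot, because errors on many small balls force a large error on some
large ball. We prove a version of this principle for the neighborhoods that
SMSCP selects, whose center, radius and shape all depend on the data. The
resulting cutoff bound needs only second moments on fixed balls, at any one
scale at least as large as the matching scale.

The comparison of small and large balls through their Fourier transforms is
the method of \citet{beck1987} in discrepancy theory. The closest
statistical result we know is that of \citet{gerber2023}. They bound total
variation between $\gamma$-smooth densities by their half-space discrepancy
to the power $2\gamma/(2\gamma+d+1)$, and show that this power is tight.
Conditional quantiles turn out to have a different exponent, and hard
matching requires control of a radius that varies with the center. For the
latter we use the classical energy identity for the wave equation
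\citep{evans2010}. Local recovery from ball averages by compactly supported
deconvolution goes back to \citet{berenstein1986} and
\citet{berenstein1990}, and the random matching center in our second rule
comes from \citet{hore2025}.

We make three contributions:
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item For unchanged SMSCP with nondegenerate states, we replace uniform
local concentration by a fixed-ball condition at any scale $K\ge k$. The
price of moving from $K$ to $k$ is $(K/k)^{(d+1+\gamma)/(2d)}$ rather than
$K/k$.
\item We give a randomized matching rule that satisfies the same bound for
stationary sequences, however singular or predictable their states are.
\item We prove a matching lower bound for all estimators. It also
identifies the minimax exponent under the global deviation condition of Han
and Lin.
\end{enumerate}

\section{Method}
\label{sec:method}

\subsection{Problem setup}

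At time $s$, a prediction $\hat\mu_s$ and a state $Z_s\in\R^d$ are formed
before the response $Y_s$ is seen. The score is $R_s=|Y_s-\hat\mu_s|$. In
\citet{han2026} the state consists of an intercept and at least one slope
from a local-linear fit, so we take $d\ge2$. As in their theory, the
construction of the state is otherwise arbitrary.

Fix a target time $t$ and a nonrandom pool $\mathcal I$ of $n$ earlier
times. We write $|\cdot|$ for the Euclidean norm, $B(z,a)$ for a closed
Euclidean ball, $\vol$ for Lebesgue measure, and
\[
r_k=(k/n)^{1/d},\qquad k\ge1 .
\]

\subsection{Matching by nearest states}

Let $\widehat\Sigma_t$ be the sample covariance of $\{Z_s:s\in\mathcal I\}$
plus $\varepsilon I$, with $\varepsilon>0$ fixed. \SMSCP{} keeps the $k$
indices with the smallest distances
\[
d_{s,t}=|\widehat\Sigma_t^{-1/2}(Z_s-Z_t)| .
\]
Ties may be broken in any way. The cutoff $\hat q_t$ is the
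$\lceil(k+1)(1-\alpha)\rceil$th smallest matched score, and the interval is
$[\hat\mu_t-\hat q_t,\hat\mu_t+\hat q_t]$. An order statistic whose rank
exceeds the sample size is read as $+\infty$.

\subsection{Randomized matching}

The second rule moves the pool and the center at random. Draw a gap $G$
uniformly from $\{0,\ldots,n-1\}$ and a center $\widetilde Z_t$ uniformly
from $B(Z_t,r_k)$, using independent external randomness. Match the indices
\[
\widetilde{\mathcal N}_t
=\{s:\ t-G-n\le s\le t-G-1,\ |Z_s-\widetilde Z_t|\le r_k\}.
\]
If there are $k'$ of them, the cutoff $\tilde q_t$ is their
$\lceil(k'+1)(1-\alpha)\rceil$th smallest score. This rule looks back at
most $2n$ steps and still uses an unweighted order statistic.

\section{Theoretical Properties of State Matching}
\label{sec:theory}

Let $F_s(x\mid z)=\Pr(R_s\le x\mid Z_s=z)$.
Assumptions~\ref{ass:relevance} and~\ref{ass:regularity} are those of
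\citet{han2026}, while Assumption~\ref{ass:scale} replaces their uniform
local concentration.

\begin{assumption}[State--quantile relevance]
\label{ass:relevance}
At the calibration and target times, $F_s(\cdot\mid z)$ has
$(1-\alpha)$-quantile $q(z)$ for one function $q:\R^d\to\R$. For some
$L_q<\infty$, $r_0>0$ and $\gamma\in(0,1]$,
\[
|q(z)-q(z')|\le L_q|z-z'|^\gamma\qquad\text{if }|z-z'|\le r_0 .
\]
\end{assumption}

Let $P_n$ be the empirical law of the pairs $(Z_s,R_s)$, $s\in\mathcal I$.
Let $P=\E P_n$, and let $\mu$ be the state marginal of $P$. For
$x\in(-\infty,\infty]$ define the signed measure
\[
\nu_x(A)=(P_n-P)\{(z,y):z\in A,\ y\le x\}.
\]
The global deviation used by Han and Lin is
\[
\zeta_n=\sup\{|\nu_x(A)|:A\text{ an ellipsoid},\ x\in(-\infty,\infty]\}.
\]
Fix $\delta\in(0,1)$ and a bounded Borel set $D$ with
$\Pr(Z_t\in D)\ge1-\delta$. Let $D^+$ be the set of points within distance
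$r_0$ of $D$.

\begin{assumption}[Concentration at a single scale]
\label{ass:scale}
There are an integer $K\ge1$, a number $\eta\ge0$ and an event $\Omega$ of
probability at least $1-\delta$ such that
\[
\E\{\nu_x(A)^2\ind_\Omega\}\le(\eta K/n)^2
\]
for each $x\in(-\infty,\infty]$ and each Euclidean ball $A\subset D^+$ with
radius in $[r_K,2r_K]$.
\end{assumption}

No supremum appears inside the expectation, and nothing is asked of smaller
balls. A variance bound is therefore enough. A uniform bound is also
enough: if $\Pr(\zeta_n\le\epsilon)\ge1-\delta$, the assumption holds for
every $K$ with $\eta=\epsilon n/K$. The case $x=\infty$ controls the number
of states in a ball. Han and Lin's Assumption~2 concerns ratios and does
not include this control, but their sufficient conditions for concentration
and for a shrinking radius (their Propositions~2 and~3) both do.

\begin{assumption}[Local quantile regularity]
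\label{ass:regularity}
For some $c_q,u_0>0$, at the calibration and target times and for all
$u\in[0,u_0]$,
\[
F_s(q(z)+u\mid z)\ge1-\alpha+c_qu,\qquad
F_s(q(z)-u\mid z)\le1-\alpha-c_qu .
\]
\end{assumption}

The last condition is used only for the unchanged procedure.

\begin{assumption}[Nondegenerate states]
\label{ass:states}
There are constants $0<f_-\le f_+$, $M$ and $g$ with the following
properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item On $D^+$, the law $\mu$ has a density with values in $[f_-,f_+]$.
Also $\E|Z_s|^2\le M$ for $s\in\mathcal I$.
\item All but at most $g$ of the calibration pairs are measurable with
respect to a $\sigma$-field $\mathcal G$. Given $\mathcal G$, the target
state has a Lebesgue density $p_t$, and $\Pr\{p_t(Z_t)>M\}\le\delta$.
\end{enumerate}
\end{assumption}

Part (ii) says that the target state is not pinned down several steps in
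advance. It involves no decay of dependence. For a stationary sequence, it
holds with $M$ independent of $n$ as soon as $Z_t$ has a conditional
density given the pairs up to time $t-g-1$.

Throughout, $C$ and $c$ are positive constants that may change from line to
line. They depend only on $d,\alpha,\delta,L_q,\gamma,r_0,c_q,u_0$ and the
diameter of $D$, and also on $\varepsilon,f_\pm,M,g$ when
Assumption~\ref{ass:states} is used.

\begin{theorem}[Cutoff error from a single scale]
\label{thm:cutoff}
Suppose Assumptions~\ref{ass:relevance}--\ref{ass:states} hold and
$1\le k\le K\le cn$. For a real number $N\in[1,(K/k)^{\gamma/d}]$, put
\[
\Theta=N^{1/2}\Bigl(\frac Kk\Bigr)^{\frac{d+1}{2d}}\eta+\frac1k .
\]
If $\Theta\le c$, then with probability at least $1-6\delta$,
\begin{equation}
\label{eq:general}
|\hat q_t-q(Z_t)|\le C\{N^{-1}(K/n)^{\gamma/d}+\Theta\}.
\end{equation}
For the largest value of $N$, this reads
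\begin{equation}
\label{eq:main}
|\hat q_t-q(Z_t)|
\le C\Bigl\{\Bigl(\frac kn\Bigr)^{\gamma/d}
+\Bigl(\frac Kk\Bigr)^{\frac{d+1+\gamma}{2d}}\eta+\frac1k\Bigr\}.
\end{equation}
\end{theorem}

The terms in \eqref{eq:main} correspond to the three terms of Han and Lin's
Theorem~1:
\[
\begin{aligned}
&(k/n)^{\gamma/d}&&\text{(state matching)},\\
&(K/k)^{(d+1+\gamma)/(2d)}\eta&&\text{(sampling under dependence)},\\
&1/k&&\text{(order statistic)}.
\end{aligned}
\]
With $K=k$ we recover the form of their bound, up to constants, with a
fixed-ball second moment in place of the supremum $\eta_{n,k}$. The
procedure does not use $K$, so the bound may be minimized over all scales
at which Assumption~\ref{ass:scale} is available. The factor
$(K/k)^{(d+1)/(2d)}$ arises because squared errors transfer between balls
in proportion to surface area. The factor $N^{1/2}$ arises because
different parts of a large ball need different score thresholds.

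\begin{theorem}[Randomized matching]
\label{thm:random}
Let $\{(Z_s,R_s)\}$ be stationary, and suppose
Assumptions~\ref{ass:relevance}--\ref{ass:regularity} hold for a pool of
$n$ consecutive times. Then the conclusions of Theorem~\ref{thm:cutoff}
hold for $\tilde q_t$, under the same restrictions on $k,K,N,\Theta$ and
without Assumption~\ref{ass:states}.
\end{theorem}

To optimize over $k$, define
\[
\kappa=\frac{2\gamma}{3\gamma+d+1},\qquad
\varrho(K,\eta)=\max\bigl\{\eta,\ (K/n)^{\gamma(1-\kappa)/d}\eta^\kappa\bigr\}.
\]
In asymptotic statements, the assumptions are understood to hold for each
$\delta$, with $D$ and the constants independent of $n$.

\begin{corollary}[Rates]
\label{cor:rates}
Suppose Assumptions~\ref{ass:relevance} and~\ref{ass:regularity} hold.
Parts (a) and (b) apply to $\hat q_t$ under Assumption~\ref{ass:states},
and to $\tilde q_t$ under stationarity.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
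\item Suppose Assumption~\ref{ass:scale} holds with $K\le cn$,
$\eta\ge K^{-1/2}$ and $\varrho(K,\eta)\le c$. With
$k=\lceil K\min(1,\eta/r_K^\gamma)^{\kappa d/\gamma}\rceil$, the cutoff
error is at most $C\varrho(K,\eta)$ with probability at least $1-6\delta$.
\item Suppose $\zeta_n=O_p(\epsilon_n)$, where
$n^{-1/2}\le\epsilon_n\to0$. With $k\asymp n\epsilon_n^{\kappa d/\gamma}$,
the cutoff error is $O_p(\epsilon_n^\kappa)$. It is $o_p(1)$ whenever
$k/n\to0$ and $\epsilon_n=o\{(k/n)^{(d+1)/(2d)}\}$.
\item Suppose Assumption~\ref{ass:states} holds and
$\operatorname{Var}\{\nu_x(A)\}\le V\mu(A)/n$ for all balls $A$ and all
$x\le\infty$, with $V$ fixed. With $k\asymp n^{2\gamma/(2\gamma+d)}$,
$|\hat q_t-q(Z_t)|=O_p(n^{-\gamma/(2\gamma+d)})$.
\end{enumerate}
\end{corollary}

Under the hypothesis of (b), Han and Lin's Theorem~1 and Propositions~2
and~3 give the error $(k/n)^{\gamma/d}+\epsilon_nn/k$. Its minimum has
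order $\epsilon_n^{\gamma/(\gamma+d)}$. The exponent $\kappa$ is strictly
larger unless $(d,\gamma)=(2,1)$, where the two agree, and their ratio
tends to $2$ as $d$ grows. The range of consistency widens for every
$d\ge2$ and every $\gamma$. When $\epsilon_n=n^{-1/2}$, it requires
$k\gg n^{1/(d+1)}$ instead of $k\gg n^{1/2}$. Part (c) gives the
independent-data rate with no logarithm. Its variance condition holds, for
instance, when the pairs are pairwise independent or finitely dependent.

We next show that (a) and (b) cannot be improved, apart from a logarithm in
(b). Let $\mathcal P$ be the class of stationary sequences with the
following properties. Each $Z_s$ is uniform on $[0,1]^d$ and independent of
all earlier pairs. Assumption~\ref{ass:relevance} holds with $L_q=1$ for
every $r_0$. Assumption~\ref{ass:regularity} holds with $c_q=1/2$ and
$u_0=\min(\alpha,1-\alpha)/2$. Such sequences satisfy
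Assumption~\ref{ass:states} with $g=0$, with $D$ a slightly smaller cube
and $r_0$ small.

\begin{theorem}[Lower bound for all estimators]
\label{thm:lower}
Let $\check q$ be any possibly randomized function of $Z_t$ and all earlier
pairs. Here $C$ and $c$ depend only on $d,\gamma,\alpha$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item If $K\le n$ and $CK^{-1/2}\le\eta\le1$, some sequence in $\mathcal P$
satisfies Assumption~\ref{ass:scale} and
\[
\Pr\{|\check q-q(Z_t)|\ge c\,\varrho(K,\eta)\}\ge1/5 .
\]
\item If $Cn^{-1/2}\le\epsilon\le1/2$, some sequence in $\mathcal P$
satisfies $\E\zeta_n\le\epsilon$ and
\[
\Pr\bigl\{|\check q-q(Z_t)|\ge
c\,\epsilon^\kappa\log^{-\kappa/2}(1/\epsilon)\bigr\}\ge1/5 .
\]
\end{enumerate}
\end{theorem}

In particular, the exponent $(d+1+\gamma)/(2d)$ in \eqref{eq:main} cannot
be lowered.

The passage from cutoff error to coverage follows \citet{han2026}. Let
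$\mathcal F_{t-1}$ contain everything known before $Y_t$, including any
randomization. Let $F_t^R$ be the conditional distribution function of
$R_t$ given $\mathcal F_{t-1}$, and let $q_t^\star$ be its
$(1-\alpha)$-quantile. Their state-information discrepancy is
$\Delta_t=|q_t^\star-q(Z_t)|$.

\begin{corollary}[Predictive conditional coverage]
\label{cor:coverage}
Suppose $|F_t^R(x)-(1-\alpha)|\le\omega(|x-q_t^\star|)$ for all $x$, with
$\omega$ nondecreasing. Under the conditions of Theorem~\ref{thm:cutoff},
with probability at least $1-6\delta$,
\[
\bigl|\Pr(|Y_t-\hat\mu_t|\le\hat q_t\mid\mathcal F_{t-1})-(1-\alpha)\bigr|
\le\omega\bigl(\Delta_t+C\{N^{-1}(K/n)^{\gamma/d}+\Theta\}\bigr).
\]
The same holds for $\tilde q_t$ under the conditions of
Theorem~\ref{thm:random}.
\end{corollary}

All proofs are in Appendix~\ref{app:proofs}.

\section{Examples}

\subsection{Local-linear states}

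Take the level--slope state of \citet{han2026} with time as the input, and
a predictor based on past responses. Given the responses up to time $t-3$,
the state $Z_t$ is a fixed invertible linear function of
$(Y_{t-2},Y_{t-1})$ plus a known vector. This holds because the last two
rows of the design matrix are linearly independent.
Assumption~\ref{ass:states}(ii) therefore holds with $g=2$ whenever the
responses have uniformly bounded conditional densities given their past.

In their three periodic designs, the responses are independent and
Gaussian, with bounded means and with variances bounded above and below.
Each pair $(Z_s,R_s)$ depends on at most $21$ consecutive responses. Hence
Assumption~\ref{ass:states} holds, and so does the variance condition of
Corollary~\ref{cor:rates}(c), with $V=41$.
Assumptions~\ref{ass:relevance} and~\ref{ass:regularity} remain modeling
assumptions.

\subsection{A case in which the supremum loses a power of $n$}

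This example shows that a better estimate of $\eta_{n,k}$ would not yield
our rates. Let the states be i.i.d.\ uniform on $[0,1]^d$. Independently,
draw one fair coin and one ball $A_0$ of volume $n^{-1/2}$, with center
uniform on $[1/8,3/8]^d$. Let $n$ be large and put
$R_s=(Z_{s1}-1/2)_++U_s$, with conditionally independent $U_s$. If
$Z_s\notin A_0$, then $U_s$ is uniform on $[0,1]$. Otherwise it is uniform
on $[0,1/2]$ or on $[1/2,1]$, as the coin dictates. Then
$q(z)=(z_1-1/2)_++1-\alpha$, so we may take $\gamma=1$. Also
$\zeta_n=O_p(n^{-1/2})$.

Young's convolution inequality gives $\E\vol(A\cap A_0)^2\le C\mu(A)/n$.
Corollary~\ref{cor:rates}(c) therefore applies, and \SMSCP{} has error
$O_p(n^{-1/(d+2)})$.

Now let $n_0$ count the states in $A_0$, and take the smallest concentric
ball holding $k$ states. Reversing the coin changes its empirical
distribution function at $1/2$ by $\min(k,n_0)/k$, and leaves the
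population value unchanged. Since $n_0\ge\lfloor\sqrt n\rfloor$ with
probability at least $1/2$, every valid $\eta_{n,k}$ at confidence above
$3/4$ is at least $\frac12\min(1,\lfloor\sqrt n\rfloor/k)$. The matched
radius has order at least $r_k$ in probability. Thus Han and Lin's bound
has order at least $n^{-1/(2d+2)}$ for every $k$.

\subsection{Degenerate states}

Assumption~\ref{ass:states} cannot simply be deleted from
Theorem~\ref{thm:cutoff}. Take $k=\lceil\sqrt n\rceil$, and let the states
be i.i.d.\ uniform on $\lfloor n/(2k)\rfloor$ points, numbered in order
along a unit segment. At the $j$th point let $R_s=1+U_s+\sigma(-1)^ju$.
Here the $U_s$ are i.i.d.\ uniform on $[0,1]$, $\sigma$ is a single fair
sign, and $u=\min(\alpha,1-\alpha)/4$.

Assumptions~\ref{ass:relevance} and~\ref{ass:regularity} hold with constant
$q$. An ellipsoid contains consecutive points, whose perturbations cancel
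in pairs, so $\zeta_n=O_p(n^{-1/2})$. With probability tending to one, all
matched states equal $Z_t$, and then reversing $\sigma$ moves $\hat q_t$ by
$2u$. So $\hat q_t$ is inconsistent. With the same $k$, the randomized
cutoff $\tilde q_t$ is consistent by Corollary~\ref{cor:rates}(b).

\section{Conclusion}

The cutoff error of state matching is controlled by second moments on fixed
balls, which may be much larger than the matched neighborhood. We found the
exact polynomial cost of passing between the two scales. Unchanged \SMSCP{}
attains it for nondegenerate states, and randomized matching attains it for
stationary sequences with arbitrary states.

Some limits remain. Our constants are not explicit, the pool is nonrandom,
and the best $k$ depends on $\gamma$ and $\eta$. The lower bound matches up
to constants under Assumption~\ref{ass:scale}, but only up to a logarithm
under a bound on $\zeta_n$. Coverage given the full history still depends
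on $\Delta_t$.

\appendix
\section{Technical Arguments for Section~\ref{sec:theory}}
\label{app:proofs}

We first prove a deterministic inequality that transfers errors from large
balls to small ellipsoids. We then prove the three theorems and the
corollaries.

\subsection{A transfer inequality across scales}

\begin{proposition}[Large balls control small ellipsoids]
\label{prop:transfer}
Let $b\ge2$, $\theta\in[0,1)$, $0<r\le r'$ and $z_0\in\R^d$. Let
$\|y\|=|Ty|$, where the matrix $T$ has singular values in $[1/b,b]$.
Suppose $\ell:B(z_0,r')\to[r/b,br]$ satisfies
$|\ell(z)-\ell(z')|\le\theta\|z-z'\|$, and put
$E(z)=\{y:\|y-z\|\le\ell(z)\}$. Then every finite signed measure $\nu$
satisfies
\begin{equation}
\label{eq:transfer}
\int_{B(z_0,r')}\nu(E(z))^2\,dz
\le C\Bigl(\frac r{r'}\Bigr)^{d-1}\frac1{r'}
\int_{r'}^{2r'}\!\!\int_{B(z_0,(b^2+5)r')}\nu(B(y,a))^2\,dy\,da ,
\end{equation}
where $C$ depends only on $d$, $b$ and $\theta$.
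\end{proposition}

The right side involves neither $T$ nor $\ell$. Both may therefore depend
on the data, which is why no uniform concentration will be needed.

\begin{proof}
By translation and scaling, take $z_0=0$ and $r'=1$. Let $S$ be the double
integral in \eqref{eq:transfer}, and put $m=(d+1)/2$. We use
$\hat f(\xi)=\int e^{-i\xi\cdot y}f(y)\,dy$, $\lambda=|\xi|$, and
$\|f\|_{H^s}^2=\int(1+\lambda^2)^s|\hat f(\xi)|^2d\xi$. Let
$\mathsf J=\mathsf J_{d/2}$ and $\mathsf Y=\mathsf Y_{d/2}$ be the Bessel
functions of order $d/2$, and let $\Ci$ be the cosine integral. The facts
about them used below are in \citet[Chapters~6 and~10]{olver2010}. The
indicator of $B(0,a)$ has Fourier transform
\[
\phi(a,\lambda)=(2\pi a/\lambda)^{d/2}\,\mathsf J(a\lambda).
\]
Fix a smooth $\chi$ that equals $1$ on $B(0,b^2+1)$ and is supported in
$B(0,b^2+2)$. Put $\nu^\circ=\chi\nu$. Then $\nu(E(z))=\nu^\circ(E(z))$ for
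$|z|\le1$.

\medskip\noindent\emph{Step 1: large balls control a Sobolev norm.}
We show that
\begin{equation}
\label{eq:sobolev}
\|\nu^\circ\|_{H^{-m}}^2\le CS .
\end{equation}
For $a\in[1,2]$ define
\[
\psi(a,\lambda)=(a\lambda)^{d/2}\Bigl\{\mathsf Y(a\lambda)
-\frac2\pi\ind\{d\text{ even}\}\Ci(\lambda)\,\mathsf J(a\lambda)\Bigr\}.
\]
This extends to an even entire function of $\lambda$. For odd $d$, the
reason is that $\mathsf Y=\pm\mathsf J_{-d/2}$. For even $d$, the three
functions
\[
x^{d/2}\mathsf J(x),\qquad
x^{d/2}\{\mathsf Y(x)-(2/\pi)\mathsf J(x)\log x\},\qquad
\Ci(x)-\log x
\]
are even and entire, and the terms containing $\log\lambda$ cancel.

For $\operatorname{Re}x\ge0$ and $|x|\ge1$, the functions
$\mathsf J,\mathsf Y,\mathsf J',\mathsf Y'$ are bounded in modulus by
$C|x|^{-1/2}e^{|\operatorname{Im}x|}$, and
$|\Ci(x)|\le Ce^{|\operatorname{Im}x|}$. By evenness and continuity,
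\begin{equation}
\label{eq:growth}
|\psi|+|\partial_a\psi|\le C(1+|\lambda|)^me^{3|\operatorname{Im}\lambda|},
\qquad a\in[1,2],\ \lambda\in\mathbb C .
\end{equation}
The Wronskian $(\mathsf J\mathsf Y'-\mathsf J'\mathsf Y)(x)=2/(\pi x)$
gives
\[
\phi\,\partial_a\psi-\psi\,\partial_a\phi=c_da^{d-1},\qquad
c_d=(2/\pi)(2\pi)^{d/2}.
\]
Choose $w\in C_c^\infty(1,2)$ with $c_d\int w(a)a^{d-1}da=1$. Multiplying
by $w$ and integrating by parts yields
\begin{equation}
\label{eq:bezout}
\int_1^2\phi(a,\lambda)\Psi(a,\lambda)\,da=1,\qquad
\Psi=w\,\partial_a\psi+\partial_a(w\psi).
\end{equation}

The Paley--Wiener--Schwartz theorem states that an entire function on
$\mathbb C^d$ bounded by $C(1+|\xi|)^me^{3|\operatorname{Im}\xi|}$ is the
Fourier transform of a distribution supported in $B(0,3)$
\citep[Theorem~7.3.1]{hormander1990}. It applies to
$\Psi(a,(\sum_j\xi_j^2)^{1/2})$, by \eqref{eq:growth} and the inequality
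$|\operatorname{Im}(\sum_j\xi_j^2)^{1/2}|\le|\operatorname{Im}\xi|$.

Given a smooth $f$ supported in $B(0,b^2+2)$, define $f_a$ by
$\hat f_a=\Psi(a,\lambda)\hat f$. Then $f_a$ is supported in $B(0,b^2+5)$,
and $\|f_a\|_2\le C\|f\|_{H^m}$. By \eqref{eq:bezout},
$f=\int_1^2f_a*\ind_{B(0,a)}\,da$. Therefore
\[
\Bigl|\int f\,d\nu\Bigr|
=\Bigl|\int_1^2\!\!\int f_a(y)\,\nu(B(y,a))\,dy\,da\Bigr|
\le C\|f\|_{H^m}S^{1/2}.
\]
Multiplication by $\chi$ is bounded on $H^m$, so \eqref{eq:sobolev} follows
by duality.

\medskip\noindent\emph{Step 2: reduction to smooth densities and round
balls.}
Apply $T$ to the space. This changes integrals and Sobolev norms by bounded
factors and makes $\|\cdot\|$ Euclidean. Extend $\ell$ to a
$\theta$-Lipschitz function from $\R^d$ to $I=[r/b,br]$. By
\eqref{eq:sobolev}, it remains to show that
\begin{equation}
\label{eq:trace}
\int_{\R^d}\nu^\circ(B(z,\ell(z)))^2\,dz
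\le Cr^{d-1}\|\nu^\circ\|_{H^{-m}}^2 .
\end{equation}
For each $y$, the set $\{z:|z-y|=\ell(z)\}$ meets each ray from $y$ at most
once, because $\theta<1$. It is therefore Lebesgue null. By Fubini's
theorem, $|\nu^\circ|$ gives no mass to the boundary of $B(z,\ell(z))$ for
almost every $z$. Mollification and Fatou's lemma now reduce
\eqref{eq:trace} to the case in which $\nu^\circ$ has a real density
$f\in C_c^\infty$.

\medskip\noindent\emph{Step 3: separating the wave part.}
For $x\ge1/b$, the Bessel asymptotics give
\[
(2\pi/x)^{d/2}\mathsf J(x)=c_d'x^{-m}\cos(x-m\pi/2)+O(x^{-m-1}),
\]
and the derivative of the remainder is also $O(x^{-m-1})$. For $x\le b$,
the left side and its derivative are bounded. Hence, for $a\in I$,
\[
\phi(a,\lambda)=c_d'a^{(d-1)/2}\lambda^{-m}\ind\{\lambda>1/r\}
\cos(a\lambda-m\pi/2)+\phi_1(a,\lambda),
\]
where, using $r\le1$,
\[
|\phi_1|+r|\partial_a\phi_1|\le Cr^d(1+r\lambda)^{-m}
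\le Cr^{(d-1)/2}(1+\lambda)^{-m}.
\]
Define $h$ by $\hat h=\lambda^{-m}\ind\{\lambda>1/r\}\hat f$, so that
$\|h\|_2\le C\|f\|_{H^{-m}}$. Then
\[
\nu^\circ(B(z,a))=c_d'a^{(d-1)/2}U(z,a)+U_1(z,a),
\]
where $\hat U=\cos(a\lambda-m\pi/2)\hat h$ and $\hat U_1=\phi_1\hat f$. The
one-dimensional Sobolev inequality and Plancherel's theorem give
\begin{equation}
\label{eq:remainder}
\int\sup_{a\in I}U_1(z,a)^2dz
\le\frac Cr\int_I\int\{U_1^2+r^2(\partial_aU_1)^2\}\,dz\,da
\le Cr^{d-1}\|f\|_{H^{-m}}^2 .
\end{equation}

\medskip\noindent\emph{Step 4: energy on the surface $a=\ell(z)$.}
Define a vector field $W$ by
$\hat W=i(\xi/\lambda)\sin(a\lambda-m\pi/2)\hat h$. Both $U$ and $W$ are
real and smooth, and they and all their derivatives are in $L^2(dz)$
uniformly in $a$. They satisfy $\partial_aU=\dv W$ and
$\partial_aW=\nabla U$. Hence
\[
\partial_a(U^2+|W|^2)=2\dv(UW).
\]
The field $z\mapsto\int_0^{\ell(z)}UW\,da$ and its divergence are
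integrable, so the divergence integrates to zero. Integrating the last
display over $0<a<\ell(z)$ therefore gives
\[
\int\bigl(U^2+|W|^2+2UW\cdot\nabla\ell\bigr)\Big|_{a=\ell(z)}dz
=\int\bigl(U^2+|W|^2\bigr)\Big|_{a=0}dz=\|h\|_2^2 .
\]
The left integrand equals $|W+U\nabla\ell|^2+(1-|\nabla\ell|^2)U^2$. Thus
\[
\int U(z,\ell(z))^2dz\le(1-\theta^2)^{-1}\|h\|_2^2 .
\]
Together with \eqref{eq:remainder}, this proves \eqref{eq:trace}.
\end{proof}

\subsection{A cover of the state space and a grid of thresholds}
\label{app:grid}

Both upper bounds use the following construction, with a constant $b\ge2$
and a number $u\in(0,u_0]$ specified later. Choose at most $Cr_K^{-d}$
points $z_i$ within distance $r_K$ of $D$, so that the balls
$B_i=B(z_i,r_K)$ cover all points within that distance of $D$. Since
$K\le cn$, we may assume $2(b^2+8)r_K\le r_0$. All balls and ellipsoids
below then lie in $D^+$, and the H\"older bound applies within each of
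them.

Put $v=r_K^\gamma/N$, so that $v\ge r_k^\gamma$. Define the nonrandom grids
\[
\mathcal X_i=\{q(z_i)\pm u+jv:\ j\in\mathbb Z,\ |j|\le CN\}\cup\{\infty\}.
\]
On $B(z_i,(b^2+1)r_K)$ we have $|q-q(z_i)|\le CNv$. So, with a large enough
constant in the grid, each nonempty subset $E$ of this ball has thresholds
$x_\pm\in\mathcal X_i$ with
\[
0\le x_+-\Bigl(\sup_Eq+u\Bigr)\le v,\qquad
0\le\Bigl(\inf_Eq-u\Bigr)-x_-\le v .
\]
Assumption~\ref{ass:regularity} gives $c_qu\le\min(\alpha,1-\alpha)$ and,
for Borel $E$,
\begin{equation}
\label{eq:margins}
\begin{aligned}
P(E\times(-\infty,x_+])&\ge(1-\alpha+c_qu)\,\mu(E),\\
P(E\times(-\infty,x_-])&\le(1-\alpha-c_qu)\,\mu(E).
\end{aligned}
\end{equation}
If $E$ contains the target state $Z_t$ and has diameter at most $Cr_k$,
then
\begin{equation}
\label{eq:bracket}
|x-q(Z_t)|\le u+Cv\qquad\text{for all }x\in[x_-,x_+].
\end{equation}
To prove \eqref{eq:general}, it therefore suffices to place the cutoff in
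such an interval with $u=C\Theta$.

\subsection{Cutoff bound: proof of Theorem~\ref{thm:cutoff}}

Put $C_1=1+df_+/f_-$, $\tau=C_2\Theta$ and $u=(C_1+3)\tau/c_q$. The
constant $C_2\ge\max(1,2g)$ will be chosen large. The constant in the
condition $\Theta\le c$ is then chosen so that $\tau\le1/2$ and $u\le u_0$.
Note that $\tau k\ge C_2$.

\medskip\noindent\emph{Step 1: a metric known in advance.}
Compute $\Sigma'$ in the same way as $\widehat\Sigma_t$, after replacing
the states of the at most $g$ exceptional pairs by zero. Then $\Sigma'$ is
$\mathcal G$-measurable. The moment bound and the Cauchy--Schwarz
inequality give $\E\|\Sigma'\|_{\rm op}\le C$ and
$\E\|\widehat\Sigma_t-\Sigma'\|_{\rm op}\le C/n$. So, for a constant $C_0$,
with probability at least $1-\delta$,
\begin{equation}
\label{eq:cov}
\|\Sigma'\|_{\rm op}\le C_0,\qquad
\|\widehat\Sigma_t-\Sigma'\|_{\rm op}\le C_0/n .
\end{equation}
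Put $\|y\|=|(\Sigma')^{-1/2}y|$ and take $C_2\ge C_0/\varepsilon$. Both
matrices dominate $\varepsilon I$, and on \eqref{eq:cov} they differ by at
most $\tau\varepsilon$. Each then dominates $1-\tau$ times the other, which
gives
\begin{equation}
\label{eq:metrics}
(1-\tau)^{1/2}\|Z_s-Z_t\|\le d_{s,t}\le(1-\tau)^{-1/2}\|Z_s-Z_t\| .
\end{equation}
Let $\Omega_0\in\mathcal G$ be the event that
$\|\Sigma'\|_{\rm op}\le C_0$.

\medskip\noindent\emph{Step 2: the population radius has slope less than
one.}
On $\Omega_0$, for $z\in\bigcup_iB_i$, define $\ell(z)$ and two ellipsoids
by
\[
\begin{gathered}
E_+(z)=\{y:\|y-z\|\le\ell(z)\},\qquad \mu(E_+(z))=(1-\tau)k/n,\\
E_-(z)=\{y:\|y-z\|\le(1-\tau)\ell(z)\}.
\end{gathered}
\]
The density bounds show that $\ell(z)$ is uniquely defined. They also give
a constant $b\ge2$, independent of $\tau\le1/2$, such that $\ell$ and
$(1-\tau)\ell$ lie in $[r_k/b,br_k]$. Enlarge $b$ so that the singular
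values of $(\Sigma')^{-1/2}$ lie in $[1/b,b]$. Since
$\vol(E_+\setminus E_-)\le d\tau\vol(E_+)\le d\tau k/(nf_-)$,
\begin{equation}
\label{eq:inner}
\mu(E_-(z))\ge(1-C_1\tau)k/n .
\end{equation}

We claim that $\ell$ is $\theta$-Lipschitz for $\|\cdot\|$ on each $B_i$,
with $\theta=2f_+/(2f_++f_-)<1$. Suppose that $h=\|z-z'\|\in(0,\ell(z)]$
and $\ell(z')\ge\ell(z)+\theta h$. Write $\ell=\ell(z)$, $E=E_+(z)$ and
$E'=\{y:\|y-z'\|\le\ell+\theta h\}$. Then $\mu(E')\le\mu(E)$, so
\[
f_-\vol(E'\setminus E)\le f_+\vol(E\setminus E').
\]
Measure volume in units of the $\|\cdot\|$-unit ball. The first volume is
at least $\vol(E')-\vol(E)\ge d\theta h\ell^{d-1}$. Since $E$ lies within
$\|\cdot\|$-distance $\ell+h$ of $z'$, the second is at most
$d(1-\theta)h(\ell+h)^{d-1}$. As $f_-\theta=2f_+(1-\theta)$, we obtain
$(1+h/\ell)^{d-1}\ge2$. This is impossible when $h$ is below a fixed
multiple of $r_k$. Subdividing segments in $B_i$ proves the claim.

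\medskip\noindent\emph{Step 3: few centers are inaccurate.}
Define $\nu_x'$ as $\nu_x$, but omit the exceptional pairs from the sum in
$P_n$, keeping the factor $1/n$ and the centering $P$. Then $\nu_x'$ is
$\mathcal G$-measurable, and $|\nu_x'(A)-\nu_x(A)|\le g/n$ for every $A$.
Apply Proposition~\ref{prop:transfer} to each realization, with $r=r_k$ and
$r'=r_K$. Taking expectations and using Assumption~\ref{ass:scale} gives,
for either sign,
\begin{equation}
\label{eq:integrated}
\begin{aligned}
\E\Bigl[\ind_{\Omega\cap\Omega_0}\sum_i\sum_{x\in\mathcal X_i}
\int_{B_i}\nu_x'(E_\pm(z))^2dz\Bigr]
&\le CN\Bigl(\frac kK\Bigr)^{\frac{d-1}d}
\Bigl(\frac{\eta K+g}n\Bigr)^2\\
&\le C(\Theta k/n)^2 .
\end{aligned}
\end{equation}
For the term containing $g$ we used
$N\le(K/k)^{\gamma/d}\le(K/k)^{(d-1)/d}$. The constant in
\eqref{eq:integrated} does not depend on $C_2$.

On $\Omega_0$, let $\mathcal B$ be the set of $z$ such that
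$|\nu_x'(E_\pm(z))|>\tau k/(2n)$ for some sign, some $i$ with $z\in B_i$,
and some $x\in\mathcal X_i$. Off $\Omega_0$, let $\mathcal B$ be empty.
This random set is determined by $\mathcal G$. By \eqref{eq:integrated},
\[
\E\{\ind_\Omega\vol(\mathcal B)\}\le C/C_2^2\le\delta^2/M
\]
for large $C_2$. Hence $\Pr\{\vol(\mathcal B)>\delta/M\}\le2\delta$.
Conditioning on $\mathcal G$ gives
\[
\Pr\{Z_t\in\mathcal B,\ p_t(Z_t)\le M,\ \vol(\mathcal B)\le\delta/M\}
\le\delta .
\]
Thus $\Pr(Z_t\in\mathcal B)\le4\delta$. With probability at least
$1-6\delta$, therefore, \eqref{eq:cov} holds and
$Z_t\in D\setminus\mathcal B$.

\medskip\noindent\emph{Step 4: the order statistic.}
Work on this event. Choose $i$ with $Z_t\in B_i$, and write
$E_\pm=E_\pm(Z_t)$. Since $g\le\tau k/2$,
\begin{equation}
\label{eq:good}
|\nu_x(E_\pm)|\le\tau k/n\qquad\text{for all }x\in\mathcal X_i .
\end{equation}
Taking $x=\infty$ shows that $E_+$ holds at most $k$ calibration states. By
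\eqref{eq:metrics}, states in $E_-$ have
$d_{s,t}\le(1-\tau)^{1/2}\ell(Z_t)$, while states outside $E_+$ have
$d_{s,t}>(1-\tau)^{1/2}\ell(Z_t)$. Every state in $E_-$ is therefore
matched, whatever the tie rule.

Take the thresholds $x_\pm$ for $E=E_-$. By \eqref{eq:margins},
\eqref{eq:inner} and \eqref{eq:good}, the number of matched scores at most
$x_+$ is at least
\[
k\{(1-C_1\tau)(1-\alpha+c_qu)-\tau\}\ge k(1-\alpha)+2\tau k
\ge\lceil(k+1)(1-\alpha)\rceil .
\]
Hence $\hat q_t\le x_+$. Using \eqref{eq:good} at both $x_-$ and $\infty$,
the number of matched scores above $x_-$ is at least
\[
k\{(1-C_1\tau)(\alpha+c_qu)-2\tau\}\ge\alpha k+\tau k .
\]
Fewer than $(1-\alpha)k$ matched scores are then at most $x_-$, so
$\hat q_t>x_-$. Now \eqref{eq:bracket} gives \eqref{eq:general}. \qed

\subsection{Randomized matching: proof of Theorem~\ref{thm:random}}

By stationarity, we may take the pool to be $\{1,\ldots,n\}$ and the target
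state to be $Z_{n+1+G}$. Use Appendix~\ref{app:grid} with $b=2$ and
$u=C_3\Theta/c_q$, where $C_3$ is chosen below. For
$z\in D_1=\bigcup_iB_i$, put
\[
p(z)=\mu(B(z,r_k)),\qquad
e(z)=\max\{|\nu_x(B(z,r_k))|:\ z\in B_i,\ x\in\mathcal X_i\}.
\]
Define $e'(z)$ in the same way from the block $\{n+1,\ldots,2n\}$.

Proposition~\ref{prop:transfer} with $T=I$ and $\ell\equiv r_k$ gives, as
in \eqref{eq:integrated},
$\E\{\ind_\Omega\int_{D_1}e^2\}\le C(\Theta k/n)^2$. By the Markov and
Cauchy--Schwarz inequalities, $\int_{D_1}e\le C\Theta k/n$ with probability
at least $1-2\delta$. The function $e'$ has the same law as $e$. So, with
probability at least $1-4\delta$,
\begin{equation}
\label{eq:blocks}
\int_{D_1}(e+e')\le C\Theta k/n ,
\end{equation}
where $C$ does not depend on $C_3$.

Call $z\in D_1$ good if $c_qu\,p(z)\ge2e(z)+2/n$. Suppose the random center
is a good point $z$, and take $x_\pm$ for $E=B(z,r_k)$. The number $k'$ of
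matches satisfies $|k'-np(z)|\le ne(z)$. By \eqref{eq:margins}, the number
of matched scores at most $x_+$ is at least
\[
(1-\alpha)k'+n\{c_qu\,p(z)-2e(z)\}\ge(1-\alpha)k'+2 .
\]
In the same way, at most $(1-\alpha)k'-2$ matched scores are at most $x_-$.
Thus $x_-<\tilde q_t\le x_+$. The ball $E$ contains the target state, so
\eqref{eq:bracket} applies.

Given the whole sequence, the target state is uniform over the states of
the second block. The center therefore has conditional density
\[
\frac{n^{-1}\sum_{s=n+1}^{2n}\ind\{Z_s\in B(z,r_k)\}}{\vol(B(0,r_k))}
\le\frac{Cn}k\{p(z)+e'(z)\},\qquad z\in D_1 .
\]
On \eqref{eq:blocks}, the conditional probability that the center lies in
$D_1$ and is not good is at most
\[
\frac{Cn}k\int_{D_1}\Bigl\{\frac{2e+2/n}{c_qu}+e'\Bigr\}
\le\frac{C\Theta}{c_qu}=\frac C{C_3}.
\]
Here we used $c_qu\le1$ and $\Theta\ge1/k$. Choose $C_3$ to make this at
most $\delta$, and then choose $c$ so that $u\le u_0$. Finally, the center
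lies in $D_1$ whenever the target state lies in $D$. The total failure
probability is at most $6\delta$. \qed

\subsection{Lower bound: proof of Theorem~\ref{thm:lower}}

We hide a pattern of small bumps in $q$ behind a persistent random pattern
of the same size. Random signs on cells are standard in minimax and
discrepancy arguments. The particular feature here is that the bumps
oscillate along the second coordinate while the base quantile varies along
the first. A convex set and a score threshold then detect very few bumps.

\medskip\noindent\emph{Construction.}
For (a), let $\varrho=\varrho(K,\eta)$. For (b), let $K=n$ and
$\varrho=\epsilon^\kappa\log^{-\kappa/2}(1/\epsilon)$. In both cases
$\varrho\le1$. Put $r=1/\lceil\varrho^{-1/\gamma}\rceil$ and
$u=c_1r^\gamma$, where $c_1\le\min(\alpha,1-\alpha)/4$ is a small constant.
Then $\varrho/2\le r^\gamma\le\varrho$. In this subsection $z_1,\dots,z_d$
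denote the coordinates of $z$. Define
\[
\varphi(z)=\sin(2\pi z_2)\prod_{i\ne2}\sin(\pi z_i)\ \text{ on }[0,1]^d,
\qquad
q_0(z)=1+\tfrac12r_K^\gamma\operatorname{dist}(z_1/r_K,\mathbb Z).
\]
Divide $[0,1]^d$ into cubes of side $r$. Let $\varphi_j$ be $\varphi$
translated and dilated to the $j$th cube, and zero elsewhere. For a vector
$w$ with entries in $[-2,2]$, put $h_w=\sum_jw_j\varphi_j$ and
\[
F_w(x\mid z)=F_0(x-q_0(z))+\tfrac14h_w(z)\,(u-|x-q_0(z)|)_+ ,
\]
where $F_0$ is the uniform distribution function on $[\alpha-1,\alpha]$.
This is the distribution function of a positive score. Its density lies in
$[1/2,3/2]$ on $q_0(z)+[\alpha-1,\alpha]$, and its $(1-\alpha)$-quantile is
\[
q_w(z)=q_0(z)-\frac{u\,h_w(z)}{4+|h_w(z)|}.
\]
The function $q_0$ has $\gamma$-H\"older constant at most $1/2$. Also
$|h_w(z)-h_w(z')|\le C\min(1,|z-z'|/r)$. So $q_w$ has H\"older constant at
most $1$ when $c_1$ is small.

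For a sign vector $\sigma$, generate a sequence as follows. Draw a uniform
sign vector $\sigma'$ once. Given $\sigma'$, draw i.i.d.\ pairs with
uniform states and score law $F_{\sigma+\sigma'}$. Since $F_w$ is affine in
$w$, the law of $R_s$ given $Z_s$ alone is $F_\sigma$. The sequence belongs
to $\mathcal P$, with $q=q_\sigma$.

\medskip\noindent\emph{No estimator is accurate.}
Give $\sigma$ the uniform prior, and let $j$ index the cube containing
$Z_t$. The data depend on the signs only through $w=\sigma+\sigma'$. With
probability $1/2$, independently of $Z_t$, we have $w_j=0$. In that case
$\sigma_j$ is a fair sign given $w$ and the data. The two possible values
of $q_\sigma(Z_t)$ then differ by at least $2u|\varphi_j(Z_t)|/5$, so the
error is at least $u|\varphi_j(Z_t)|/5$ with conditional probability at
least $1/2$.

Choose $c_2>0$ so that $|\varphi|\ge c_2$ on four fifths of the unit cube.
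The error is at least $c_2u/5\ge c\varrho$ with probability at least $1/5$
under the prior, and hence under some fixed $\sigma$. It remains to verify
the concentration conditions for every $\sigma$.

\medskip\noindent\emph{The persistent pattern is hard to detect.}
We can write
\[
\nu_x(A)=\nu_x^{\rm iid}(A)+\sum_j\sigma_j'a_j(A,x),\qquad
a_j(A,x)=\tfrac14\int_A\varphi_j(z)(u-|x-q_0(z)|)_+\,dz .
\]
Given $\sigma'$, the first term is a centered empirical measure of i.i.d.\
pairs. Clearly $|a_j|\le ur^d$.

Let $A$ be convex, with $A\cap[0,1]^d$ inside an axis-parallel cube of side
$4r_K$. Along a line parallel to the second axis, $q_0$ is constant and
each $\varphi_j$ integrates to zero. The line meets $A$ in an interval, so
only the two end cubes contribute. Their contributions have total absolute
value at most $ur$, and vanish unless $|q_0-x|\le u$.

An interval of length $4r_K$ meets at most ten linear pieces of $q_0$, each
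with slope $\pm r_K^{\gamma-1}/2$. The contributing lines therefore have
$(d-1)$-dimensional measure at most $Cur_K^{1-\gamma}r_K^{d-2}$. It follows
that $\sum_j|a_j|\le Cu^2r\,r_K^{d-1-\gamma}$. Since
$2/\kappa=(3\gamma+d+1)/\gamma$,
\begin{equation}
\label{eq:asquare}
\sum_ja_j^2\le Cu^3r^{d+1}r_K^{d-1-\gamma}
\le Cc_1^3\,\varrho^{2/\kappa}r_K^{d-1-\gamma}.
\end{equation}

\medskip\noindent\emph{Part (a).}
For a ball $A$ of radius at most $2r_K$,
\[
\E\nu_x(A)^2\le CK/n^2+\sum_ja_j^2 .
\]
The first term is at most $(\eta K/n)^2/2$ by the lower bound on $\eta$. If
$\eta\le r_K^\gamma$, then $\varrho^{2/\kappa}=\eta^2r_K^{d+1+\gamma}$, and
\eqref{eq:asquare} bounds the second term by $Cc_1^3(\eta K/n)^2$. If
$\eta>r_K^\gamma$, then $\varrho=\eta$, and the second term is at most
$\{u\vol(A)\}^2\le Cc_1^2(\eta K/n)^2$. For small $c_1$,
Assumption~\ref{ass:scale} holds with $\Omega$ the whole sample space.

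\medskip\noindent\emph{Part (b).}
Now $r_K=1$, so \eqref{eq:asquare} holds for every ellipsoid. We use two
facts about a class of sets of fixed VC dimension
\citep[Theorems~2.6.4 and~2.14.1]{vdv1996}. Its $L^1$ covering numbers
under any probability measure are polynomial in the inverse accuracy. Its
expected uniform deviation for $n$ i.i.d.\ observations is at most
$Cn^{-1/2}$. The second fact gives
$\E\sup_{A,x}|\nu_x^{\rm iid}(A)|\le\epsilon/2$.

The coefficients $a_j$ vanish unless $x\in[0,2]$, and
\[
\sum_j|a_j(A,x)-a_j(A',x')|
\le\vol\{(A\triangle A')\cap[0,1]^d\}+|x-x'| .
\]
By the first fact, the vectors $(a_j(A,x))_j$ have an $\epsilon/4$-net in
$\ell^1$ of size at most $(C/\epsilon)^C$. The sub-Gaussian maximal
inequality for sums of random signs and \eqref{eq:asquare} give
\[
\E\sup_{A,x}\Bigl|\sum_j\sigma_j'a_j(A,x)\Bigr|
\le\frac\epsilon4+Cc_1^{3/2}\varrho^{1/\kappa}\sqrt{\log(1/\epsilon)}
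=\frac\epsilon4+Cc_1^{3/2}\epsilon .
\]
For small $c_1$ this is at most $\epsilon/2$, so $\E\zeta_n\le\epsilon$.
\qed

\subsection{Rates and predictive coverage}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Since $\eta\ge K^{-1/2}$, the middle term of \eqref{eq:main} is at
least $k^{-1/2}$ and absorbs $1/k$. If $\eta\ge r_K^\gamma$, then $k=K$ and
the bound is $C\eta$. Otherwise, the unrounded value of $k$ is at least
$1$, because $\kappa d/\gamma<2$. Rounding thus changes it by a factor of
at most $2$. The identity $\kappa(d+1+\gamma)/(2\gamma)=1-\kappa$ shows
that the first two terms of \eqref{eq:main} both have order
$r_K^{\gamma(1-\kappa)}\eta^\kappa$.

(b) For each $\delta$, Assumption~\ref{ass:scale} holds with
$K=\lfloor cn\rfloor$ and $\eta$ a constant multiple of $\epsilon_n$. The
rate follows as in (a). For consistency, the hypotheses give $k\to\infty$,
$K/k\to\infty$ and $(K/k)^{(d+1)/(2d)}\eta\to0$. Apply \eqref{eq:general}
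with $N\to\infty$ slowly enough that $\Theta\to0$.

(c) The density bound shows that Assumption~\ref{ass:scale} holds with
$K=k$ and $\eta=C(V/k)^{1/2}$. Apply \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
The cutoff is $\mathcal F_{t-1}$-measurable, so the conditional coverage
equals $F_t^R(\hat q_t)$. Combine
$|\hat q_t-q_t^\star|\le\Delta_t+|\hat q_t-q(Z_t)|$ with
\eqref{eq:general} and the monotonicity of $\omega$. The argument for
$\tilde q_t$ is the same.
\end{proof}

\end{document}
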